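\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newcommand{\proof}{\emph{Proof.}\ \ }
\newcommand{\qed}{~~$\Box$}
\newcommand{\qap}{\operatorname{QAP}}
\newcommand{\lap}{\operatorname{LAP}}
\newcommand{\agr}{\operatorname{agr}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dbal}{d_{\mathrm{bal}}}
\newcommand{\dsum}{d_{\mathrm{sum}}}
\newcommand{\cd}[2]{\langle #1\,|\,#2\rangle}

\begin{document}
\sloppy
\title{\bf Linearizable and partially linearizable instances of the QAP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a combinatorial characterization of all linearizable instances of the quadratic
assignment problem (QAP) in Koopmans-Beckmann form. It answers a question of \c{C}ela, Deineko
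and Woeginger, and contains their theorems on the feedback arc set QAP and the traveling salesman
QAP. We then strengthen both theorems by requiring the linearization to be correct on only part
of the permutations. For large instances we find the exact fraction that still forces
linearizability. Below this fraction we bound the distance to a linearizable instance, optimally
up to a constant factor.
\end{abstract}

\section{Introduction}
Let $A=(a_{ij})$, $B=(b_{ij})$ and $C=(c_{ij})$ be real $n\times n$ matrices. The
\emph{Quadratic Assignment Problem} (QAP) in Koopmans-Beckmann form and the \emph{Linear
Assignment Problem} (LAP) ask for a permutation $\pi\in S_n$ that minimizes, respectively,
\[
\qap(A,B,\pi)=\sum_{p=1}^n\sum_{q=1}^n a_{\pi(p)\pi(q)}\,b_{pq}
\qquad\mbox{and}\qquad
\lap(C,\pi)=\sum_{p=1}^n c_{p\pi(p)}.
\]
Following Bookhold \cite{Bo}, the instance $(A,B)$ is \emph{linearizable} if these two functions
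coincide for some $C$. More generally, we define the \emph{agreement} of the instance as
\[
\agr(A,B)~=~\max_C~\Pr\bigl[\qap(A,B,\pi)=\lap(C,\pi)\bigr],
\]
where $\pi$ is uniformly distributed on $S_n$. Linearizability means agreement~$1$.

Kabadi \& Punnen \cite{KP,PK} showed how to recognize linearizable instances in linear time. They
also proved that a symmetric instance is linearizable only if one of its matrices is a weak sum
matrix. \c{C}ela, Deineko \& Woeginger \cite{CDW} settled two asymmetric families. The feedback
arc set QAP (FAS-QAP) is linearizable exactly if all 3-cycles of $A$ are balanced, and the
traveling salesman QAP (TSP-QAP) exactly if $A$ is a weak sum matrix. They asked for a
combinatorial characterization that covers all asymmetric instances, and for a probabilistic
analysis. Waddell \& Adams \cite{WA} later gave a polyhedral characterization.

A related line of work splits the objective function into orthogonal components. Kondor \cite{Ko}
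and Elorza, Hernando \& Lozano \cite{EHL} describe its Fourier coefficients on $S_n$. Yang \& Zeng
\cite{YZ1,YZ2}, building on Bollob\'as \& Scott \cite{BS}, study how far the overlap of two
directed graphs can deviate from its mean. In \cite{YZ1} the two quadratic components are
measured through 3-cycles and through perfect matchings on four vertices, and the same two
configurations appear below.

\paragraph{Results of this paper.}
Call $A$ a \emph{balanced matching matrix} if on any four vertices the three perfect matchings
have the same weight in $A+A^T$.
\begin{itemize}
\item
An instance $(A,B)$ is linearizable if and only if at least one of its matrices is a balanced
3-cycle matrix and at least one is a balanced matching matrix (Theorem~\ref{th:main}). If both
matrices violate the same condition on a constant fraction of the triples or quadruples, then the
agreement is $O(1/\sqrt n)$ (Theorem~\ref{th:general}).
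\item
For large $n$, the largest agreement of a non-linearizable FAS-QAP is exactly
\[
\frac12+\frac{\lfloor n^2/4\rfloor}{n(n-1)}~=~\frac34+O(1/n)
\]
(Theorem~\ref{th:fas.threshold}). For every $n$, agreement $\delta$ implies that all 3-cycles can
be balanced by changing $O(1/\delta^2)$ entries of $A$ (Theorem~\ref{th:fas.distance}).
\item
For $n\ge45$, the largest agreement of a non-linearizable TSP-QAP is exactly $1-1/(n-1)$
(Theorem~\ref{th:tsp.threshold}). For every $n$, agreement $\delta$ implies that $A$ can be made a
weak sum matrix by changing $O(n/\delta^2)$ entries (Theorem~\ref{th:tsp.distance}).
\end{itemize}
The bounds $O(1/\sqrt n)$, $O(1/\delta^2)$ and $O(n/\delta^2)$ are of the best possible order.

Our proof of the characterization is short and elementary. We have not seen the statement
elsewhere, although it could also be derived from the decompositions in \cite{Ko,EHL,YZ1} by Schur
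orthogonality. The results on agreement need other tools, since they must hold whatever the
magnitudes of the entries are. They are statements of Littlewood-Offord type; for linear functions
of a random permutation, such statements are studied by Do \& al \cite{Do}.

\paragraph{Organization of the paper.}
Section~\ref{sec:matrix} describes the three matrix classes by a single kind of difference.
Section~\ref{sec:qap} treats arbitrary instances. Sections~\ref{sec:fas} and~\ref{sec:tsp} are
devoted to the FAS-QAP and the TSP-QAP, and Section~\ref{sec:conclusion} lists open questions.

\section{The matrix classes}
\label{sec:matrix}
We assume $n\ge4$ unless stated otherwise, and the constants in $O$, $\Omega$, $\Theta$ are
absolute. The indices of $A$ are \emph{vertices} and those of $B$ are \emph{positions}, so that
$\pi(p)$ is the vertex in position $p$. A \emph{quadruple} is a sequence of four distinct indices.
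We write $A^+=A+A^T$ and $A^-=A-A^T$.

Matrix $A$ is a \emph{weak sum matrix} if there are numbers $\alpha_i,\beta_j$ with
$a_{ij}=\alpha_i+\beta_j$ for all $i\ne j$. It is a \emph{balanced 3-cycle matrix} if
$\kappa_A(i,j,k)=a^-_{ij}+a^-_{jk}+a^-_{ki}$ vanishes for all distinct $i,j,k$. It is a
\emph{balanced matching matrix} if every quadruple satisfies
\begin{equation}
\label{eq:matching}
a^+_{ij}+a^+_{kl}~=~a^+_{ik}+a^+_{jl}~=~a^+_{il}+a^+_{jk}.
\end{equation}
For instance, adjacency matrices of tournaments satisfy (\ref{eq:matching}). The \emph{cross
difference} of $A$ at a quadruple is
\[
A\cd{i,j}{k,l}~=~a_{ik}-a_{il}-a_{jk}+a_{jl}.
\]
Note that $A^T\cd{i,j}{k,l}=A\cd{k,l}{i,j}$.

\begin{lemma}
\label{le:classes}
(a) $A$ is a weak sum matrix if and only if all its cross differences vanish.
(b) $A$ is a balanced 3-cycle matrix if and only if $A^-$ is a weak sum matrix.
(c) $A$ is a balanced matching matrix if and only if $A^+$ is a weak sum matrix.
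\end{lemma}
\proof
(a) The only if part is clear. If all cross differences vanish, then $d_{ij}=a_{ik}-a_{jk}$ does
not depend on $k\notin\{i,j\}$. Choosing $k\notin\{1,i,j\}$ shows that $d_{ij}=d_{i1}-d_{j1}$.
Hence with $\alpha_i=d_{i1}$, the number $\beta_k=a_{ik}-\alpha_i$ does not depend on $i\ne k$.

(b) If all 3-cycles are balanced, then $a^-_{ij}=a^-_{i1}-a^-_{j1}$. Conversely, symmetric
matrices and weak sum matrices have balanced 3-cycles, and $A=\frac12(A^++A^-)$.

(c) The cross differences of $A^+$ are the differences between two of the sums in
(\ref{eq:matching}).
\qed

\bigskip
We also need to measure how badly these conditions fail. Let $\tau_3(A)$ be the fraction of
triples of distinct vertices with $\kappa_A\ne0$. Let $\tau_4(A)$ be the fraction of quadruples
that violate (\ref{eq:matching}), and $\rho(A)$ the fraction with non-zero cross difference. Let
$\dbal(A)$ and $\dsum(A)$ be the least numbers of entries that must be changed to obtain a
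balanced 3-cycle matrix and a weak sum matrix, respectively.

\begin{lemma}
\label{le:distance}
(a) $\rho(A^-)\ge\frac13\tau_3(A)$ and $\rho(A^+)\ge\frac13\tau_4(A)$.
(b) $\dbal(A)\le\frac32n^2\rho(A^-)$.
(c) $\dsum(A)\le n^2\rho(A)+4n$.
\end{lemma}
\proof
(a) The first inequality follows from the identity
\[
2\kappa_A(i,j,k)~=~A^-\cd{i,k}{j,l}+A^-\cd{j,i}{k,l}+A^-\cd{k,j}{i,l}.
\]
For the second, each two of the three matchings on four vertices are compared by a third of the
orderings of these vertices.

(b) Some vertex $k$ lies in at most $\tau_3(A)\binom{n-1}2$ unbalanced triples $\{i,j,k\}$. Balance
each of them by changing $a_{ij}$. Afterwards $a^-_{ij}=a^-_{ik}-a^-_{jk}$ for all $i,j$. Now use
Lemma~\ref{le:classes}(b) and part~(a).

(c) For some $j\ne l$, at most $n^2\rho(A)$ pairs $(i,k)$ have $A\cd{i,j}{k,l}\ne0$. The weak sum
matrix with entries $a_{il}+a_{jk}-a_{jl}$ can differ from $A$ only at these pairs and in the rows
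and columns $j$ and~$l$.
\qed

\begin{example}
\label{ex:triangle}
\rm
Take three disjoint classes of $k\le n/10$ vertices each, draw all arcs from every class to the
cyclically next one, and leave the other vertices isolated. Let $A$ be the adjacency matrix, and
let $m=3k^2$ be the number of arcs. An arc and two isolated vertices give a non-zero cross
difference of $A$ and of $A^-$, so there are $\Omega(mn^2)$ of these. A single entry affects
$O(n^2)$ cross differences. Hence $\dbal(A)$ and $\dsum(A)$ are both $\Theta(m)$.
\end{example}

\section{Linearizations of the general QAP}
\label{sec:qap}
When $A,B,C$ are clear from the context, we put $\Phi(\pi)=\qap(A,B,\pi)-\lap(C,\pi)$. We study
$\Phi$ under disjoint exchanges. This is a standard device; it is used for discrepancy in
\cite{BS,YZ1}, for anticoncentration in \cite{KST}, and for linearizations of the bilinear
assignment problem in \cite{CSPB}.

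\begin{lemma}
\label{le:exchange}
Fix $\pi\in S_n$ and $t$ disjoint pairs of vertices. For $x\in\{0,1\}^t$, let $\pi_x$ result from
$\pi$ by exchanging the two vertices of the $h$th pair whenever $x_h=1$. Then $\Phi(\pi_x)$ is a
multilinear polynomial in $x$ of degree at most two. If the pairs $(i,j)$ and $(k,l)$ occupy the
positions $(p,q)$ and $(r,s)$ in $\pi$, then the product of their variables has the coefficient
\begin{align}
\Gamma&~=~A\cd{i,j}{k,l}\,B\cd{p,q}{r,s}+A\cd{k,l}{i,j}\,B\cd{r,s}{p,q}\label{eq:gamma1}\\
&~=~\tfrac12A^+\cd{i,j}{k,l}\,B^+\cd{p,q}{r,s}+\tfrac12A^-\cd{i,j}{k,l}\,B^-\cd{p,q}{r,s}.
\label{eq:gamma2}
\end{align}
\end{lemma}
\proof
Every term of the LAP depends on at most one variable, and every term of the QAP on at most two.
The coefficient in question is the alternating sum over the four values of the two variables. The
terms with $b_{pr},b_{ps},b_{qr},b_{qs}$ contribute the first product in (\ref{eq:gamma1}), their
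four transposes contribute the second, and all other terms cancel. Expanding (\ref{eq:gamma2})
gives (\ref{eq:gamma1}).
\qed

\begin{theorem}
\label{th:main}
For any two $n\times n$ matrices $A$ and $B$, the following are equivalent.
\begin{itemize}
\item[(i)] The instance $(A,B)$ is linearizable.
\item[(ii)] At least one of $A,B$ is a balanced 3-cycle matrix, and at least one of $A,B$ is a
balanced matching matrix.
\item[(iii)] One of $A,B$ is a weak sum matrix, or subtracting suitable weak sum matrices makes
one of them symmetric and the other skew-symmetric.
\end{itemize}
\end{theorem}
\proof
Assume (i). Any quadruple of vertices can be placed in any quadruple of positions, so
(\ref{eq:gamma2}) always vanishes. Interchanging $(i,j)$ with $(k,l)$ preserves its first summand
and negates the second. Hence both summands always vanish. As the two quadruples are chosen
independently, one of $A^+,B^+$ has only zero cross differences, and so does one of $A^-,B^-$.
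Lemma~\ref{le:classes} gives~(ii).

Statement (ii) implies (iii) by Lemma~\ref{le:classes}, since $A=\frac12(A^++A^-)$ and
$B=\frac12(B^++B^-)$.

Assume (iii). It is well known that an instance with a weak sum matrix is linearizable. Indeed, if
$a_{ij}=\alpha_i+\beta_j$ for $i\ne j$, take
\[
c_{pi}~=~\alpha_i\sum_qb_{pq}+\beta_i\sum_qb_{qp}+(a_{ii}-\alpha_i-\beta_i)\,b_{pp};
\]
passing to $\pi^{-1}$ interchanges the roles of $A$ and $B$. A symmetric and a skew-symmetric
matrix give the objective value $0$ for every permutation. Since the objective function is
bilinear in $(A,B)$, statement (i) follows.
\qed

\bigskip
The equivalence of (i) and (ii) is trivial for $n\le2$, and it also holds for $n=3$. There
(\ref{eq:matching}) is void, balanced 3-cycle matrices are weak sum matrices, and
$\sum_\pi\operatorname{sgn}(\pi)\Phi(\pi)=\kappa_A(1,2,3)\,\kappa_B(1,2,3)$. For symmetric
matrices, Theorem~\ref{th:main} is the result of Punnen \& Kabadi \cite{PK}.

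To make the theorem quantitative, we use the following special case of \cite[Theorem~1.1]{KS}.

\begin{proposition}
\label{pr:KS}
(Kwan \& Sauermann \cite{KS})~
Suppose that a real multilinear polynomial of degree two has $z\ge1$ non-zero quadratic terms on
pairwise disjoint sets of variables. Then it vanishes at a uniformly random 0-1 vector with
probability $O(1/\sqrt z)$.
\qed
\end{proposition}

We will repeatedly use a simple \emph{sampling bound}. If $n\ge8$ and a uniformly random quadruple
is conditioned to avoid four given indices, then the mean of any non-negative function of it grows
by a factor of at most $1+O(1/n)$.

\begin{lemma}
\label{le:many}
Let $n\ge8$ and $t=\lfloor n/4\rfloor$. Let $P_1,\ldots,P_t$ be disjoint quadruples of positions,
possibly random, and let $\pi$ be uniform and independent of them. Let $Z_g\in\{0,1\}$ indicate
that $\Gamma\ne0$ for $P_g$ and the vertices that $\pi$ places there. If $\E Z_g=\rho>0$ and
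$\E Z_gZ_h\le(1+O(1/n))\rho^2$ for all $g\ne h$, then $\agr(A,B)=O(1/\sqrt{\rho n})$.
\end{lemma}
\proof
We may assume $\rho n\ge1$. The sum $Z=\sum_gZ_g$ has mean $\rho t$ and variance $O(\rho t)$, so
$\Pr[Z<\rho t/2]=O(1/(\rho n))$. Split every $P_g$ into its two pairs, and perform each of the $2t$
exchanges independently with probability $1/2$. The resulting permutation $\pi_x$ is uniform.
Given the $P_g$ and $\pi$ with $Z\ge\rho t/2$, Lemma~\ref{le:exchange} and
Proposition~\ref{pr:KS} show that $\Phi(\pi_x)=0$ has probability $O(1/\sqrt{\rho n})$, for
every~$C$.
\qed

\begin{theorem}
\label{th:general}
Let $\tau=\tau_3(A)\tau_3(B)+\tau_4(A)\tau_4(B)$. If $\tau=0$, then $\agr(A,B)=1$. Otherwise
$\agr(A,B)=O(1/\sqrt{\tau n})$.
\end{theorem}
\proof
The first statement is part of Theorem~\ref{th:main}. For the second we may assume $n\ge8$. Choose
$P_1,\ldots,P_t$ uniformly at random. If one summand in (\ref{eq:gamma2}) is non-zero, then
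$\Gamma\ne0$ holds before or after interchanging $(i,j)$ with $(k,l)$. By
Lemma~\ref{le:distance}(a),
\[
\E Z_g~\ge~\tfrac12\max\{\rho(A^+)\rho(B^+),\,\rho(A^-)\rho(B^-)\}~\ge~\tau/36.
\]
The sampling bound, applied to vertices and to positions, verifies the other hypothesis of
Lemma~\ref{le:many}.
\qed

\bigskip
The order $1/\sqrt n$ is attained. Let $A=B$ be the indicator matrix of $I\times I$, where
$|I|=\lfloor n/2\rfloor$. Then $\tau=\Theta(1)$, and the objective function $|\pi(I)\cap I|^2$ takes
some value with probability $\Omega(1/\sqrt n)$. Every constant function is an LAP objective.

Theorem~\ref{th:general} also applies to the random instances asked about in \cite{CDW}. Draw all
entries independently from a fixed distribution that is not a point mass. By Chebyshev's
inequality, $\tau_3(A)$ and $\tau_3(B)$ converge in probability to a positive constant, and so the
agreement tends to zero in probability.

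\section{The feedback arc set QAP}
\label{sec:fas}
In the FAS-QAP the second matrix is $F_n$, whose entry $(p,q)$ is $1$ for $q<p$ and $0$ otherwise.
The objective value is the total weight of the arcs that point backwards in the order $\pi$.
Matrix $F_n$ is a balanced matching matrix but not a balanced 3-cycle matrix. Hence
Theorem~\ref{th:main} returns the characterization of the FAS-QAP in \cite{CDW}.

We first show that the agreement is $O(1/\sqrt{\dbal(A)})$. This does not follow from
Theorem~\ref{th:general}, which says nothing when $\dbal(A)\le n$ and never gives less than
$1/\sqrt n$. We bound the characteristic function of $\Phi$ uniformly in $C$, in the manner of
Hal\'asz \cite{Ha}.

We often generate $\pi$ by sorting the vertices according to independent uniform \emph{times} in
$[0,1)$. Two disjoint pairs of vertices \emph{cross} if exactly one vertex of the second pair lies
between the vertices of the first. This has probability $1/3$. For $B=F_n$, formula
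(\ref{eq:gamma2}) becomes
\begin{equation}
\label{eq:cross}
\Gamma~=~\chi\cdot A^-\cd{i,j}{k,l},
\end{equation}
where $\chi\in\{0,\pm1\}$ depends only on the relative order of the four vertices, and $\chi\ne0$
exactly if the pairs cross.

For real $y$ put $\|y\|=|1-e^{\ii y}|$. This function is subadditive and at most $\min\{2,|y|\}$. A
uniform bit $x$ satisfies
\begin{equation}
\label{eq:bit}
|\E\,e^{\ii yx}|~=~(1-\|y\|^2/4)^{1/2}~\le~\exp(-\|y\|^2/8).
\end{equation}
To \emph{reduce} $y$ means to replace it by a number of least absolute value with the same
$e^{\ii y}$. A reduced number satisfies $|y|\le2\|y\|$.

The \emph{bias} of a matrix $A$ of any order $n$ is
\[
M(A)~=~\sup_C\,\bigl|\E\,e^{\ii\Phi(\pi)}\bigr|,\qquad\mbox{where $B=F_n$};
\]
the empty matrix has bias $1$. For a quadruple put $\omega(u,v,k,l)=\|A^-\cd{u,v}{k,l}\|^2\in[0,4]$.
This number is unchanged if we reverse a pair or interchange the two pairs. We define the
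\emph{degrees}, the \emph{energy} and the maximum degree of $A$ by
\[
\deg(u)=\frac1{n^2}\sum_{v,k,l}\omega(u,v,k,l),\qquad D=\sum_u\deg(u),\qquad\Delta=\max_u\deg(u).
\]
Then $\Delta\le4n$ and $D\le4n^2$, and the mean of $\omega$ is $\Theta(D/n^2)$. Five distinct
vertices satisfy
\begin{equation}
\label{eq:triangle}
\omega(u,v,k,l)~\le~2\,\omega(u,w,k,l)+2\,\omega(v,w,k,l).
\end{equation}
Summing over $k,l,w$ shows that for $n\ge8$ and all $u\ne v$,
\begin{equation}
\label{eq:pair}
\sum_{k,l}\omega(u,v,k,l)~\le~\frac{4n^2\Delta}{n-4}~\le~8n\Delta.
\end{equation}
We will also use the Paley-Zygmund inequality $\Pr[X\ge\frac12\E X]\ge(\E X)^2/(4\,\E X^2)$ for
$X\ge0$, and the following consequence of the negative association of balls in bins.

\begin{proposition}
\label{pr:NA}
(Joag-Dev \& Proschan \cite{JP}, Dubhashi \& Ranjan \cite{DR})~
Distribute the elements of a finite set independently over classes $J_1,\ldots,J_K$. If the set
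function $\varphi\ge0$ is non-increasing under inclusion, then
$\E\prod_h\varphi(J_h)\le\prod_h\E\,\varphi(J_h)$.
\qed
\end{proposition}

We write $A[J]$ for the principal submatrix on the vertex set $J$.

\begin{lemma}
\label{le:blocks}
(a) $M(A[J])$ is non-increasing in $J$.
(b) Let $K$ be a positive integer, and let $J$ contain every vertex independently with probability
$1/K$. Then $M(A)\le\bigl(\E\,M(A[J])\bigr)^K$.
\end{lemma}
\proof
(a) Condition on the position of a vertex $v$. The order of the other vertices is uniform, and the
arcs at $v$ contribute an LAP objective in this order. So deleting $v$ cannot decrease the bias.

(b) Cut $[0,1)$ into $K$ equal intervals, and let $J_h$ be the set of vertices whose times lie in
the $h$th interval. Given these sets, their internal orders are independent and uniform, and the
arcs between different sets contribute a constant. Hence $M(A)\le\E\prod_hM(A[J_h])$. Now apply (a)
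and Proposition~\ref{pr:NA}.
\qed

\bigskip
The next lemma uses decoupling, as in Costello, Tao \& Vu \cite{CTV} and, for characteristic
functions, Berkowitz \cite{Be}.

\begin{lemma}
\label{le:decouple}
Let $P(x,y)$ be a real multilinear polynomial of degree at most two in independent uniform vectors
$x,y\in\{0,1\}^t$. Let $q_{gh}$ be the coefficient of $x_gy_h$, and let
$W=\sum_{g,h}\|q_{gh}\|^2$. Then $|\E\,e^{\ii P}|\le1-\Omega(\min\{1,W\})$.
\end{lemma}
\proof
We may assume that $W>0$ and that the $q_{gh}$ are reduced. Let $y'$ be an independent copy of
$y$. Put $Y_g=\|\sum_hq_{gh}(y_h-y'_h)\|^2$ and $Y=\sum_gY_g$. As $P(x,y)-P(x,y')$ is affine in $x$,
the Cauchy-Schwarz inequality and (\ref{eq:bit}) give
\begin{equation}
\label{eq:decouple}
|\E\,e^{\ii P}|^2~\le~\E_x\bigl|\E_y\,e^{\ii P}\bigr|^2
~\le~\E_{y,y'}\bigl|\E_x\,e^{\ii(P(x,y)-P(x,y'))}\bigr|~\le~\E\,e^{-Y/8}.
\end{equation}
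Let $r_g=\min\{1,\sum_h\|q_{gh}\|^2\}$. Then
\[
\E Y_g~=~2-2\prod_h(1-\|q_{gh}\|^2/4)~\ge~2-2e^{-r_g/4}~\ge~r_g/3.
\]
Moreover $\E Y_g^2\le16r_g^2$. This is trivial for $r_g=1$, and otherwise
\[
\E Y_g^2~\le~\E\Bigl(\sum_hq_{gh}(y_h-y_h')\Bigr)^4~\le~3\Bigl(\tfrac12\sum_hq_{gh}^2\Bigr)^2~\le~12r_g^2.
\]
By Minkowski's inequality, $(\E Y^2)^{1/2}\le4\sum_gr_g\le12\,\E Y$. Since
$\E Y\ge\frac13\min\{1,W\}$, the Paley-Zygmund inequality yields $Y\ge\frac16\min\{1,W\}$ with
probability $\Omega(1)$. The claim follows from (\ref{eq:decouple}).
\qed

\begin{lemma}
\label{le:spread}
There is an absolute constant $\gamma>0$ such that $M(A)\le e^{-\gamma K}$ for every positive
integer $K$ with $256K^2\le D$ and $K\Delta\le D$.
\end{lemma}
\proof
From $D\le4n^2$ we get $n\ge8K$. Let $t=\lfloor n/(8K)\rfloor=\Theta(n/K)$. By Chebyshev's
inequality, the set $J$ in Lemma~\ref{le:blocks}(b) has at least $4t$ elements with probability at
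least $1/2$. By both parts of that lemma, it suffices to show $\E\,M(A[J'])\le1-\Omega(1)$ for a
uniformly random set $J'$ of $4t$ vertices.

Generate $J'$ as a uniformly random sequence of disjoint pairs $(u_g,v_g)$ and $(k_h,l_h)$ with
$1\le g,h\le t$, and let $\pi$ be a uniformly random order of $J'$. Put
$\omega_{gh}=\omega(u_g,v_g,k_h,l_h)$, and let $W$ be the sum of those $\omega_{gh}$ whose two pairs
cross in $\pi$. Exchanges within the pairs keep $\pi$ uniform. So Lemmas~\ref{le:exchange}
and~\ref{le:decouple} together with (\ref{eq:cross}) give
\[
\E\,M(A[J'])~\le~1-\Omega\bigl(\E\min\{1,W\}\bigr).
\]
Let $\mu=\E\sum_{g,h}\omega_{gh}=\Theta(D/K^2)$, so that $\E W=\mu/3$. Condition on the four
vertices of one term $\omega_{gh}$. A term that shares exactly one pair with it has conditional
mean $O(\Delta/n)$ by (\ref{eq:pair}). A term that shares no pair has conditional mean $O(D/n^2)$
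by the sampling bound. Hence
\[
\E W^2~\le~\mu\,\bigl(4+O(\Delta/K)+O(\mu)\bigr)~=~O(\mu^2),
\]
because both $1$ and $\Delta/K$ are at most $D/K^2$. Thus $W\ge\mu/6=\Omega(1)$ holds with
probability $\Omega(1)$.
\qed

\bigskip
It remains to handle matrices in which one vertex carries a large part of the energy. In the next
lemma it only matters that the exponent exceeds $1/2$.

\begin{lemma}
\label{le:bias}
Every matrix $A$ satisfies $M(A)=O\bigl((1+D)^{-0.53}\bigr)$.
\end{lemma}
\proof
We may assume that $D$ exceeds a large absolute constant. Let $K=\lceil\gamma^{-1}\ln D\rceil$.

\smallskip
\emph{Step 1: one heavy vertex and many light ones.}
If $K\Delta\le D$, then Lemma~\ref{le:spread} gives $M(A)\le1/D$. So assume that some vertex $v$
has degree $\Delta>D/K$. In particular $n>D/(4K)$. Let $L$ be the set of vertices of degree at most
$D^{0.01}$. It misses $v$, and it misses at most $D^{0.99}$ vertices in total. Thus $|L|\ge n/2$, and
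$A[L]$ has maximum degree at most $4D^{0.01}$. If $A[L]$ has energy at least $D^{0.02}$, then
Lemmas~\ref{le:blocks}(a) and~\ref{le:spread} give $M(A)\le M(A[L])\le1/D$. We may therefore assume
that $\omega$ has mean $O(D^{0.02}/n^2)$ on the quadruples in $L$. On the other hand,
\[
n^2\Delta~\ge\sum_{u,k,l\in L}\omega(v,u,k,l)~\ge~n^2\Delta-12n^2D^{0.99}~\ge~n^2\Delta/2.
\]

\smallskip
\emph{Step 2: choice of the exchanges.}
Put $\eta=D^{-0.88}$ and $t=\lceil nD^{-0.1}\rceil$, so that $1/\eta\le t\le|L|/3$. Choose distinct
vertices $u_1,\ldots,u_t,k_1,l_1,\ldots,k_t,l_t$ uniformly at random from $L$, and define
\begin{align*}
X_j&~=~\sum_h\omega(v,u_j,k_h,l_h),\\
Y&~=~\sum_{g<h}\omega(k_g,l_g,k_h,l_h)+\sum_{j\ge2}\sum_h\omega(u_1,u_j,k_h,l_h).
\end{align*}
Step~1 gives $\E Y=O(D^{-0.18})$ and $\E X_1=\Theta(t\Delta/n)=\Omega(D^{0.9}/K)$. From
(\ref{eq:pair}) we obtain $\E X_1^2\le(4+O(t\Delta/n))\,\E X_1=O((\E X_1)^2)$. By the inequalities of
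Paley-Zygmund and Markov, some choice has $X_1\ge4D^{0.89}$ and $Y=O(D^{-0.18})$. We fix this
choice. Inequality (\ref{eq:triangle}) gives $X_j\ge X_1/2-Y$, and so
\begin{equation}
\label{eq:choice}
Y=O(D^{-0.18})\qquad\mbox{and}\qquad X_j\ge D^{0.89}\quad\mbox{for all $j$.}
\end{equation}

Now fix $C$ and let $\pi$ be uniform. For $1\le j\le t$ and $x\in\{0,1\}^t$, let $\pi_{j,x}$ result
from $\pi$ by exchanging $v$ with $u_j$, and $k_h$ with $l_h$ whenever $x_h=1$. Every $\pi_{j,x}$ is
uniform. Apply Lemma~\ref{le:exchange} to these $t+1$ pairs, and note that the monomials without
the variable of $(v,u_j)$ do not depend on $j$. After reducing the coefficients of the monomials
$x_gx_h$, we can write
\begin{align*}
e^{\ii\Phi(\pi_{j,x})}&~=~e^{\ii Q(x)}\,T_j(x),\\
Q(x)&~=~\sum_{g<h}q_{gh}(x_g-\tfrac12)(x_h-\tfrac12),\\
T_j(x)&~=~\exp\Bigl(\ii\theta_j+\ii\sum_h\lambda_{jh}x_h\Bigr),
\qquad\lambda_{jh}=\lambda_h+\chi_{jh}\,A^-\cd{v,u_j}{k_h,l_h}.
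\end{align*}
All coefficients depend on $\pi$, but $q_{gh}$ and $\lambda_h$ do not depend on $j$. The factor
$\chi_{jh}$ is that of (\ref{eq:cross}) for the pairs $(v,u_j)$ and $(k_h,l_h)$. Furthermore
$\E_xQ^2=\frac1{16}\sum_{g<h}q_{gh}^2\le Y$.

\smallskip
\emph{Step 3: most pairs of the functions $T_j$ are nearly orthogonal.}
Put
\[
z_j=|\E_xT_j|\qquad\mbox{and}\qquad
R_{jj'}=\exp\Bigl(-\frac1{16}\sum_h\|\lambda_{jh}-\lambda_{j'h}\|^2\Bigr).
\]
By (\ref{eq:bit}) and the inequality $\|a-b\|^2\le2\|a\|^2+2\|b\|^2$,
\begin{equation}
\label{eq:R}
|\E_xT_j\overline{T_{j'}}|\le R_{jj'}\qquad\mbox{and}\qquad z_jz_{j'}\le R_{jj'}.
\end{equation}
Regard the times as points on a circle of length $1$, so that crossing pairs are crossing chords.
Call $j$ and $j'$ \emph{close} if the times of $u_j$ and $u_{j'}$ have distance less than $\eta$ on
the circle; this includes $j=j'$.

Condition on the times of $v,u_1,\ldots,u_t$, and suppose that $j$ and $j'$ are not close. The
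times of $v,u_j,u_{j'}$ cut the circle into three arcs. Let $a\in[\eta,1-\eta]$ be the length of
the arc between $u_j$ and $u_{j'}$. A random chord crosses exactly one of $(v,u_j)$ and
$(v,u_{j'})$ with probability $2a(1-a)\ge\eta$. By symmetry, assume that it crosses only $(v,u_j)$
with probability at least $\eta/2$. If this happens for $(k_h,l_h)$, then
$\|\lambda_{jh}-\lambda_{j'h}\|^2=\omega(v,u_j,k_h,l_h)$. The differences
$\lambda_{jh}-\lambda_{j'h}$ are conditionally independent for different $h$, and
$1-e^{-y/16}\ge y/32$ for $0\le y\le4$. By (\ref{eq:choice}), the conditional mean of $R_{jj'}$ is
therefore at most
\[
\prod_h\Bigl(1-\frac{\eta}{64}\,\omega(v,u_j,k_h,l_h)\Bigr)~\le~\exp(-D^{0.01}/64)~\le~\eta^2.
\]

\smallskip
\emph{Step 4: conclusion.}
Let $T=\frac1t\sum_jT_j$ and $z=\frac1t\sum_jz_j$. Take $j,j',j''$ independent and uniform. As
$1/t\le\eta$, index $j$ is close to $j'$ with probability $O(\eta)$, and close to both $j'$ and $j''$
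with probability $O(\eta^2)$. By (\ref{eq:R}) we have $z_jz_{j'}z_{j''}\le\min\{R_{jj'},R_{jj''}\}$.
Hence Step~3 yields $\E_{\pi,x}|T|^2=O(\eta)$ and $\E_\pi z^3=O(\eta^2)$. Using
$|e^{\ii Q}-1|\le|Q|$, we conclude that
\begin{align*}
|\E\,e^{\ii\Phi}|~=~|\E_{\pi,x}\,e^{\ii Q}T|
&~\le~\E_\pi z+\bigl(\E_{\pi,x}Q^2\cdot\E_{\pi,x}|T|^2\bigr)^{1/2}\\
&~=~O(\eta^{2/3})+O(D^{-0.09}\eta^{1/2})~=~O(D^{-0.53}).
\end{align*}
This bound does not depend on $C$.
\qed

\begin{theorem}
\label{th:fas.distance}
If $A$ is not a balanced 3-cycle matrix, then $\agr(A,F_n)=O\bigl(1/\sqrt{\dbal(A)}\bigr)$.
\end{theorem}
\proof
List the non-zero cross differences of $A^-$ as $y_1,\ldots,y_r$, with one entry per quadruple.
Lemma~\ref{le:distance}(b) shows that $N=r/n^2$ is $\Omega(\dbal(A))$. The matrix $\theta A$ has
energy $\frac1r\sum_jN\|\theta y_j\|^2$. By Lemma~\ref{le:bias} and convexity, every $C$ satisfies
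\[
|\E\,e^{\ii\theta\Phi}|~\le~M(\theta A)~\le~O(1)\cdot\frac1r\sum_{j=1}^r\bigl(1+N\|\theta y_j\|^2\bigr)^{-0.53}.
\]
Each summand is periodic in $\theta$, and its mean over a period is at most
\[
\int_{-\infty}^\infty(1+Ny^2/4)^{-0.53}\,dy~=~O(1/\sqrt N).
\]
Finally, $\Pr[\Phi=0]=\lim_{U\to\infty}\frac1U\int_0^U\E\,e^{\ii\theta\Phi}\,d\theta$.
\qed

\bigskip
Example~\ref{ex:triangle} shows that this bound is tight for all orders of magnitude of $\dbal(A)$
from $1$ to $n^2$. For two arcs with a common vertex, the events of pointing backwards have
covariance $1/12$ if both arcs enter or both leave that vertex, and $-1/12$ otherwise. As in-degrees
equal out-degrees, the number of backward arcs has variance at most $m/4$. So it takes some value
with probability $\Omega(1/\sqrt m)$.

For the exact threshold we need a classical fact on triangle-free graphs. For
$X\subseteq\{1,\ldots,n\}$, let $\cut(X)$ be the complete bipartite graph between $X$ and its
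complement.

\begin{proposition}
\label{pr:Mantel}
(Mantel; Erd\H{o}s and Simonovits, see \cite{Si})~
A triangle-free graph on $n$ vertices has at most $\lfloor n^2/4\rfloor$ edges. If it has
$n^2/4-o(n^2)$ edges, then it differs in $o(n^2)$ edges from some $\cut(X)$ with $|X|=n/2+o(n)$.
\qed
\end{proposition}

\begin{theorem}
\label{th:fas.threshold}
Let $n$ be sufficiently large, and let $\delta_n=\frac12+\lfloor n^2/4\rfloor/(n(n-1))$. Then
$\agr(A,F_n)>\delta_n$ if and only if $A$ is a balanced 3-cycle matrix. The number $\delta_n$
cannot be lowered.
\end{theorem}
\proof
The if part follows from Theorem~\ref{th:main}. For the last statement, let $a_{12}=1$ be the only
non-zero entry of $A$. Take the LAP that has value $1$ if the position of vertex $1$ exceeds
$\lfloor n/2\rfloor$, and value $0$ otherwise. It is correct whenever vertices $1$ and $2$ lie in
different halves, and on half of the other permutations. These make up the fraction $\delta_n$.

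For the only if part, suppose that $A$ has an unbalanced 3-cycle and that $\Pr[\Phi=0]>\delta_n$
for some $C$. Theorem~\ref{th:fas.distance} gives $\dbal(A)=O(1)$. After subtracting a balanced
3-cycle matrix from $A$ and its linearization from $C$, we may assume that $A$ has $O(1)$ non-zero
entries. Fix $u,v$ with $a^-_{uv}\ne0$. For $k\notin\{u,v\}$ put $w(k)=a^-_{uk}+a^-_{kv}$, and call
$k$ \emph{special} if $w(k)\ne0$. There are $O(1)$ special vertices.

Let $\sigma=(k_2,\ldots,k_{n-1})$ be an order of the vertices other than $u$ and $v$. For $p<q$
there are two permutations that extend $\sigma$ and place $u,v$ in the positions $p,q$. In both,
the vertices between $u$ and $v$ are $k_{p+1},\ldots,k_{q-1}$. With $\psi(p)=c_{pu}-c_{pv}$, the two
permutations have the same value of $\Phi$ exactly if
\begin{equation}
\label{eq:edge}
a^-_{uv}+\sum_{p<r<q}w(k_r)~=~\psi(q)-\psi(p).
\end{equation}
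Let $G_\sigma$ be the graph on $\{1,\ldots,n\}$ whose edges are the pairs satisfying
(\ref{eq:edge}), and let $e(G_\sigma)$ be its number of edges. For a non-edge, $\Phi$ vanishes on at
most one of the two permutations. So $\Pr[\Phi=0]\le\frac12+\E\,e(G_\sigma)/(n(n-1))$ for uniform
$\sigma$, and hence
\begin{equation}
\label{eq:dense}
\E\,e(G_\sigma)~>~\lfloor n^2/4\rfloor.
\end{equation}

Call a cycle \emph{monotone} if it visits indices $p_0<p_1<\cdots<p_j$ in this order, where
$j\ge2$. For such a cycle in $G_\sigma$, add (\ref{eq:edge}) along the increasing path and subtract
it for the edge $p_0p_j$. This gives $(j-1)a^-_{uv}=\sum_{0<i<j}w(k_{p_i})$. So every monotone cycle,
and in particular every triangle, contains the index of a special vertex. By (\ref{eq:dense}) and
Proposition~\ref{pr:Mantel}, a special vertex $k$ exists. Moreover $e(G_\sigma)\le n^2/4+O(n)$ for
all $\sigma$. Call $\sigma$ \emph{rich} if $e(G_\sigma)\ge n^2/4-n^{3/2}$. By (\ref{eq:dense}) and
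Markov's inequality, a uniform $\sigma$ is rich with probability $1-o(1)$.

Fix four non-special vertices $l_1,\ldots,l_4\notin\{u,v\}$, and let $\sigma_j$ result from $\sigma$
by exchanging $k$ and $l_j$. With probability $\Omega(1)$, the vertices $k,l_1,\ldots,l_4$ have
indices $y_0<y_1<\cdots<y_4$ in $\sigma$ whose consecutive differences lie between $n/20$ and
$n/16$. As each $\sigma_j$ is uniform, we can fix such a $\sigma$ for which
$\sigma,\sigma_1,\ldots,\sigma_4$ are all rich. Write $\approx$ for equality up to $o(n^2)$ edges or
$o(n)$ indices. Each of the five graphs is triangle-free after deleting $O(n)$ edges. So
Proposition~\ref{pr:Mantel} gives sets $X,X_1,\ldots,X_4$ of size $n/2+o(n)$ with
$G_\sigma\approx\cut(X)$ and $G_{\sigma_j}\approx\cut(X_j)$.

Fix $j$ and let $I=\{r:y_0<r<y_j\}$. We claim that $|X\cap I|=|I|/2+o(n)$. Ignore the $O(n)$ pairs
that contain $y_0$ or $y_j$. Passing from $\sigma$ to $\sigma_j$ changes the left side of
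(\ref{eq:edge}) by $\pm w(k)$ on $\cut(I)$, and does not change it elsewhere. Thus $G_\sigma$ and
$G_{\sigma_j}$ coincide outside $\cut(I)$ and share no edge of $\cut(I)$. It follows that the graph
$\cut(X)\triangle\cut(X_j)=\cut(X\triangle X_j)$ has $o(n^2)$ edges inside $I$ and inside the
complement of $I$. After complementing $X_j$ if necessary, we have $X_j\approx X$ or
$X_j\approx X\triangle I$. In the first case $\cut(X)$ and $\cut(I)$ would share only $o(n^2)$
edges, whereas every element of $I$ lies on at least $n/4-o(n)$ common edges. So the second case
holds, and $|X_j|=|X|+o(n)$ proves the claim.

Consequently $X$ contains asymptotically half of each of the four intervals $(y_{j-1},y_j)$. Choose
one index from each interval, alternately inside and outside $X$. There are $\Omega(n^4)$ choices,
and each is a monotone cycle in $\cut(X)$. Only $o(n^4)$ of these cycles use an edge outside
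$G_\sigma$ or the index of a special vertex. This is a contradiction.
\qed

\section{The traveling salesman QAP}
\label{sec:tsp}
In the TSP-QAP the second matrix is $H_n$, whose entry $(p,q)$ is $1$ for $q\equiv p+1\pmod n$ and
$0$ otherwise. The objective value is the length of the closed tour $\pi(1),\ldots,\pi(n)$. In
$H_n$ the 3-cycle on $1,2,3$ is unbalanced, and the indices $1,2,3,4$ violate (\ref{eq:matching}).
By Theorem~\ref{th:main}, linearizability therefore means that $A$ satisfies both balance
conditions, that is, that $A$ is a weak sum matrix. This is the second characterization in
\cite{CDW}.

\begin{theorem}
\label{th:tsp.distance}
If $A$ is not a weak sum matrix, then $\agr(A,H_n)=O\bigl(\sqrt{n/\dsum(A)}\bigr)$.
\end{theorem}
\proof
We may assume $\dsum(A)\ge8n$. Then $n\ge8$, and Lemma~\ref{le:distance}(c) gives
$\rho(A)\ge\dsum(A)/(2n^2)$. For $P_g=(4g-3,4g-2,4g-1,4g)$, formula (\ref{eq:gamma1}) reads
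$\Gamma=-A\cd{i,j}{k,l}$. By the sampling bound, Lemma~\ref{le:many} applies with $\rho=\rho(A)$.
\qed

\bigskip
This is tight for Example~\ref{ex:triangle} with $m\ge n$. A random tour contains a given arc with
probability $1/(n-1)$, and two given arcs with probability at most $1/((n-1)(n-2))$. So its length
has variance $O(m/n)$, and takes some value with probability $\Omega(\sqrt{n/m})$.

\begin{theorem}
\label{th:tsp.threshold}
Let $n\ge45$. Then $\agr(A,H_n)>1-1/(n-1)$ if and only if $A$ is a weak sum matrix. The number
$1-1/(n-1)$ cannot be lowered.
\end{theorem}
\proof
The if part follows from Theorem~\ref{th:main}. For the last statement, let $A$ consist of a single
arc and take $C=0$.

For the only if part, assume $A\cd{i,j}{k,l}\ne0$ and fix any $C$. Any two further vertices $x,y$
satisfy
\[
A\cd{i,j}{k,l}~=~A\cd{i,x}{k,y}-A\cd{j,x}{k,y}-A\cd{i,x}{l,y}+A\cd{j,x}{l,y}.
\]
Hence there are $u\in\{i,j\}$ and $v\in\{k,l\}$ such that $A\cd{u,x}{v,y}\ne0$ for at least
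$(n-4)(n-5)/4\ge9n$ ordered pairs $(x,y)$. Let $\mathcal T$ be the set of the $n!/(n-1)$
permutations in whose tour $v$ directly follows $u$.

Consider $\pi\in\mathcal T$ with $\Phi(\pi)=0$. Discard the pairs $(x,y)$ that are neighbors in the
tour or contain a neighbor of $u$ or $v$. There are at most $6n$ of them, so at least $3n$ pairs
remain. For each remaining pair, (\ref{eq:gamma1}) gives $\Gamma=A\cd{u,x}{v,y}\ne0$. Hence
exchanging $u$ with $x$, or $v$ with $y$, or both, produces a permutation $\sigma$ with
$\Phi(\sigma)\ne0$. In all three cases $\sigma\notin\mathcal T$.

Conversely, a given $\sigma$ is produced at most $3n$ times. In its tour, $x$ directly precedes $v$
in the first case, $y$ directly follows $u$ in the second, and $y$ directly follows $x$ in the third.
Each case leaves at most $n$ choices for $(x,y)$, and then $\pi$ is determined. So the permutations
outside $\mathcal T$ with $\Phi\ne0$ are at least as many as those inside $\mathcal T$ with $\Phi=0$.
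Therefore $\Phi\ne0$ holds for at least $|\mathcal T|=n!/(n-1)$ permutations.
\qed

\section{Conclusion}
\label{sec:conclusion}
A Koopmans-Beckmann instance can be linearizable for only two reasons: it contains a weak sum
matrix, or up to weak sum matrices it pairs a symmetric matrix with a skew-symmetric one. For the
FAS-QAP and the TSP-QAP we have also determined how much of this structure is forced by a
linearization that is only partly correct.

Two questions remain open. Our proof of Theorem~\ref{th:fas.threshold} needs large $n$, and we do
not know whether $\delta_n$ is the threshold for every $n\ge3$. Also, the general bound of
Theorem~\ref{th:general} is weaker for $F_n$ and $H_n$ than Theorems~\ref{th:fas.distance}
and~\ref{th:tsp.distance}. One may look for a parameter of $B$ that gives the right order for
every~$B$.

\end{document}
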